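\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[Residual minimization for transonic channel problems]{Loss of regularity in least-squares residual minimization: transonic channel problems in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least-squares residual of a scalar conservation law $\dv f(u)=0$ over bounded $H^1$ functions with prescribed boundary values. For a strictly convex flux on an interval, Esteve-Yag\"ue, Tsai and Osher showed that transonic data make every minimizing sequence blow up in $H^1$. We prove this in a periodic channel of any dimension, for every $C^2$ flux and all Lipschitz data whose two ranges are nonsonic and separated by a sonic value. In fact, the functional then has no critical point. If the flux is $C^3$ and the normal speed changes sign between the two ranges, the Lipschitz constant of a trial function is at least a negative power of its excess loss. For constant data and simple sonic values, we determine the infimum, the limit, and the sharp blow-up rates with their constants. The main tool is a description of the residual at bounded $H^1$ critical points on Lipschitz domains. It also shows that, for time-dependent problems with periodic or strict inflow boundary conditions, every such critical point solves the equation.
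\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A physics-informed neural network~\cite{RPK} treats the scalar conservation law $\dv f(u)=0$ by minimizing
\begin{equation}\label{eq:J}
J(u):=\frac12\int_\Omega|\dv f(u)|^2\,dx
\end{equation}
over a family of functions that carry the boundary data. A larger family or a longer training run can only bring the loss closer to its infimum $J_*$ over all admissible functions. It is therefore important to know what the trial functions do as the \emph{excess loss} $J(u)-J_*$ tends to zero.

Esteve-Yag\"ue, Tsai and Osher~\cite[Theorem~2]{ETO} settled this on an interval, for a strictly convex flux and boundary values on opposite sides of the sonic state. The infimum is positive and is not attained. Minimizing sequences converge to a cusp that is not a weak solution, and their $H^1$ norms diverge, which forces the parameters to escape. Their proof is specific to one dimension and gives no rate. We take up three questions that it leaves open.

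\medskip\par\noindent\rule{\textwidth}{0.4pt}
\noindent\textbf{Q1:} \emph{What restricts the residual at an $H^1$ critical point of $J$ in several dimensions?}

\noindent\textbf{Q2:} \emph{Do transonic data force a loss of regularity when the flux is not convex and the data vary along the boundary?}

\noindent\textbf{Q3:} \emph{How fast must gradients and parameters grow as the excess loss decreases?}
\par\noindent\rule{\textwidth}{0.4pt}\par\medskip

\subsection*{A motivating example}
Consider the time-periodic Burgers problem
\[
u_t+uu_x=0\quad\text{on }(0,1)\times\T,\qquad u(0,t)=u_\ell(t)>0,\qquad u(1,t)=u_r(t)<0,
\]
where $\T=\R/\mathbb Z$. For functions of $x$ alone, the substitution $w=u^2/2$ turns $J$ into a Dirichlet integral, subject to the constraint that $w$ touches zero. This is the starting point of~\cite{ETO}. It is unavailable when $u$ depends on $t$, because $u_t$ can cancel $uu_x$.

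At a smooth critical point, the residual $r$ satisfies $r_t+ur_x=0$. The characteristics are then parabolas $\ddot x=r$ with constant $r$. Each of them must leave the strip, which the signs of the data forbid. For $u\in H^1$ this reasoning is only formal. The residual is merely square integrable, $u$ may be discontinuous, and the field $\partial_t+u\partial_x$ has no bound on its divergence. There is also no room to spare: the cusp of~\cite{ETO} lies in $W^{1,p}$ for every $p<2$, and its characteristics run into the cusp. We shall avoid the characteristics of $u$ and use instead explicit flows in the space of positions and values, one for each level of the residual.

\subsection*{Relation to existing work and contributions}
Chaumet and Giesselmann~\cite{CG} showed that sharpening a Burgers shock increases its $L^2$ residual. They split the integral at a sonic point, an idea that also underlies~\cite{ETO} and our lower bound for $J_*$. Otmani et al.~\cite{OAGF} compute the loss of planar viscous profiles in terms of their width and shape. Alternatives to \eqref{eq:J} include $L^p$ residuals~\cite{Gu} and weak entropy residuals~\cite{DMM}.

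For the space--time Burgers flux, \eqref{eq:J} is Young's intrinsic Dirichlet energy in the Heisenberg group, for which square-root cusps are calibrated minimizers~\cite{Y}. For the related area functional, the ruling of stationary graphs by parabolas is known in the $C^2$ and Lipschitz classes~\cite{BSV,NS}. Sobolev graphs are studied under additional integrability conditions in~\cite{NSV}. Section~\ref{sec:calculus} gives a weak form of this ruling, with only $H^1\cap L^\infty$ regularity, for any flux and dimension. It uses the commutator lemma of DiPerna and Lions~\cite{DL}. Integrating divergence-free fields over graphs is the standard device of the calibration method; see~\cite{ABD}.

Our results are the following.
\begin{itemize}
\item At a critical point in $H^1\cap L^\infty$, the residual can cross a level $\lambda\neq0$ only along explicit curves that join two points of the boundary data (Theorem~\ref{thm:chords}). For evolution problems with periodic or strict inflow conditions, the residual must therefore vanish (Corollary~\ref{cor:evolution}).

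\item Our main result, Theorem~\ref{thm:main}, concerns the channel $(0,1)\times\T^{d-1}$, any $C^2$ flux, and Lipschitz data that are transonic in the sense of \eqref{eq:T} below. The functional has no critical point, and every minimizing sequence blows up in $H^1$. Strong limits of bounded minimizing sequences are neither $H^1$ functions nor weak solutions.

\item If also $f\in C^3$ and $f_1'$ changes sign between the data, then $J(u)-J_*\ge c\|\nabla u\|_{L^\infty}^{-10}$ (Theorem~\ref{thm:rate}).

\item For constant data and simple sonic values, we identify the infimum and the limit. The least gradient norms compatible with excess loss $\varepsilon$ have orders $\sqrt{\log(1/\varepsilon)}$ in $L^2$ and $\varepsilon^{-1/2}$ in $L^\infty$, and we find both constants (Theorem~\ref{thm:constant}).
\end{itemize}
Theorem~2 of~\cite{ETO} is the case $d=1$, $f''>0$ of Theorems~\ref{thm:main} and~\ref{thm:constant}(i).

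\section{Residual calculus at critical points}\label{sec:calculus}

We first show that stationarity holds separately on each superlevel set of the residual. We then use these identities to locate the boundary of such a set.

\subsection{Trial functions and the first variation}
Let $\Omega$ be a bounded connected Lipschitz domain in $\M=\R^k\times\T^{d-k}$, where $1\le k\le d$. Let $f\in C^2(\R;\R^d)$ and $a:=f'$. Data are prescribed on a set $\Gamma\subset\partial\Omega$ of one of two types.
\begin{itemize}
\item[(D)] \emph{Dirichlet problem:} $\Gamma=\partial\Omega$.
\item[(E)] \emph{Evolution problem:} $\Omega=(0,T)\times D$, the variable $x_1$ is time, $f_1(v)=v$, and $\Gamma=(\{0\}\times\overline D)\cup([0,T]\times\partial D)$.
\end{itemize}
Given a Lipschitz function $g$ on $\overline\Omega$, set
\[
X:=\{w\in H^1(\Omega)\cap L^\infty(\Omega):w=0\text{ on }\Gamma\},\qquad \A:=g+X,\qquad J_*:=\inf_{\A}J.
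\]
For $u\in\A$ we always write
\[
b:=a(u),\qquad r:=\dv f(u)=b\cdot\nabla u,\qquad N:=(-\nabla u,1).
\]
The map $u\mapsto r$ is $C^1$ from $\A$ to $L^2(\Omega)$, and
\[
DJ(u)[w]=\int_\Omega r\,\dv(bw)\,dx,\qquad w\in X.
\]
We call $u\in\A$ a \emph{critical point} if this vanishes for all $w\in X$. Truncating $u$ to the smallest interval containing $g(\Gamma)$ preserves $\A$ and increases neither $|r|$ nor $|\nabla u|$.

\begin{proposition}[Bounded minimizing sequences]\label{prop:direct}
If $J$ has no critical point, then $\|\nabla u_n\|_{L^2}\to\infty$ for every minimizing sequence $\{u_n\}\subset\A$.
\end{proposition}

\begin{proof}
Otherwise, after truncation, a subsequence is bounded in $H^1\cap L^\infty$ and converges weakly in $H^1$ and strongly in $L^2$ to some $u\in\A$. Its residuals converge weakly in $L^2$ to $\dv f(u)$. Hence $u$ is a minimizer, and so a critical point.
\end{proof}

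We write $w^h:=w(\cdot+h)$ for translates. The product rule gives
\begin{equation}\label{eq:translate}
\begin{gathered}
\dv\bigl(b\,(u^h-u)\bigr)=r^h-r-R_h,\\
R_h:=(b^h-b)\cdot\nabla u^h-(u^h-u)\,a'(u)\cdot\nabla u .
\end{gathered}
\end{equation}
Throughout, $\rho_\delta$ is a standard even mollifier supported in $\{|x|\le\delta\}$.

\subsection{Variations on level sets of the residual}
For $\lambda\ne0$ let $E_\lambda:=\{x\in\Omega:r(x)/\lambda>1\}$.

\begin{proposition}[Localized outer and inner variations]\label{prop:local}
Let $u$ be a critical point and $\lambda\neq0$. For all $\zeta\in X$ and $\xi\in X^d$,
\begin{gather}
\int_{E_\lambda}\dv(b\zeta)\,dx=0,\label{eq:outer}\\
\int_{E_\lambda}\Bigl[\bigl((b\cdot\nabla)\xi\bigr)\cdot\nabla u-(r-\lambda)\dv\xi\Bigr]dx=0.\label{eq:inner}
\end{gather}
\end{proposition}

\begin{proof}
In case (D) let $\widetilde\Omega=\Omega$. In case (E) let $\widetilde\Omega=(0,2T)\times D$, extend $b$ and the elements of $X$ evenly across $x_1=T$, and extend $r$ by zero. In both cases the elements of $X$ belong to $H^1_0(\widetilde\Omega)$. The left sides of \eqref{eq:outer} and \eqref{eq:inner} are continuous in the $H^1$ norms of $\zeta$ and $\xi$. We may therefore approximate $\zeta$, and each component of $\xi$, by functions in $C_c^\infty(\widetilde\Omega)$.

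Criticality says that the distribution $b\cdot\nabla r:=\dv(br)-r\dv b$ vanishes in $\widetilde\Omega$. The commutator lemma~\cite[Lemma~II.1]{DL} states that, for $b\in H^1_{\rm loc}$ and $r\in L^2_{\rm loc}$,
\[
(b\cdot\nabla r)*\rho_\delta-b\cdot\nabla(r*\rho_\delta)\to0\quad\text{in }L^1_{\rm loc}\text{ as }\delta\to0.
\]
Thus, if $B\in C^1(\R)$ has $B$ and $B'$ bounded, and $\zeta\in C_c^\infty(\widetilde\Omega)$,
\[
\int_{\widetilde\Omega}B(r)\dv(b\zeta)\,dx=-\lim_{\delta\to0}\int_{\widetilde\Omega}\zeta\,B'(r*\rho_\delta)\,b\cdot\nabla(r*\rho_\delta)\,dx=0 .
\]
The indicator of $\{t:t/\lambda>1\}$ is a bounded pointwise limit of such functions $B$, and it vanishes at $t=0$. This proves \eqref{eq:outer}.

Next fix a direction $e_j$, with $j\ge2$ in case (E), and $0\le\phi\in C_c^\infty(\widetilde\Omega)$. All integrals are now over $\Omega$. Put $\sigma:=\sgn(\lambda)\mathbf 1_{E_\lambda}$ and $\beta(z):=(\sgn(\lambda)(z-\lambda))_+$, and take $h=te_j$ with $|t|$ small. On $\Omega\cap\supp\phi$,
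\[
\beta(r)=\sigma(r-\lambda),\qquad \sigma(r^h-r)\le\beta(r^h)-\beta(r).
\]
The difference quotients of $u$ and $b$ converge strongly in $L^2$, so
\[
t^{-1}R_h\to\partial_jb\cdot\nabla u-\partial_ju\,a'(u)\cdot\nabla u=0\quad\text{in }L^1(\Omega\cap\supp\phi).
\]
Apply \eqref{eq:outer} with $\zeta=\phi\,(u^h-u)\in X$ and use \eqref{eq:translate}:
\begin{align*}
0&=\int\sigma(u^h-u)\,b\cdot\nabla\phi\,dx+\int\sigma\phi\,(r^h-r)\,dx+o(|t|)\\
&\le t\int\sigma\,\partial_ju\;b\cdot\nabla\phi\,dx+\int(\phi^{-h}-\phi)\beta(r)\,dx+o(|t|)\\
&=t\int\sigma\bigl[\partial_ju\;b\cdot\nabla\phi-(r-\lambda)\partial_j\phi\bigr]dx+o(|t|).
\end{align*}
Since $t$ may have either sign, the last integral is zero. This is \eqref{eq:inner} for $\xi=\phi e_j$. Nonnegative test functions span $C_c^\infty(\widetilde\Omega)$, so \eqref{eq:inner} holds in case (D), and in case (E) whenever $\xi_1=0$.

In case (E) we have $b_1=1$, so $\xi-\xi_1b\in X^d$ has zero first component. For the remaining field $\xi_1b$, the relations $(b\cdot\nabla)b=r\,a'(u)$ and $\dv b=a'(u)\cdot\nabla u$ reduce the integrand in \eqref{eq:inner} to $\lambda\dv(b\xi_1)$. Its integral vanishes by \eqref{eq:outer}.
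\end{proof}

\subsection{Chords and the shape of a critical residual}
On $\M\times\R$, with points $(x,v)$, consider for $\lambda\neq0$ the field $V_\lambda:=(a(v),\lambda)$. Its flow is
\[
\Phi^\lambda_t(x,v)=\Bigl(x+\frac{f(v+\lambda t)-f(v)}{\lambda},\;v+\lambda t\Bigr).
\]
It preserves volume and is $C^2$ in $(\lambda,t,x,v)$. Let $K:=\{(x,g(x)):x\in\Gamma\}$ be the graph of the data. A \emph{$\lambda$-chord} is an orbit segment $\{\Phi_t^\lambda(p):0\le t\le\tau\}$, with $\tau>0$, that lies in $\overline\Omega\times\R$ and has both ends in $K$. Let $\mathcal C_\lambda$ be the union of $K$ and all $\lambda$-chords. This set depends only on the flux and the data. It is compact, since $\tau\le2\|g\|_{L^\infty}/|\lambda|$ for every chord.

Let $Z=(Z^x,Z^v)$ be a divergence-free $C^1$ field on $\M\times\R$, and write $[V,Z]:=DZ\,V-DV\,Z$. For any $u\in\A$, with $\xi:=Z^x(x,u)$ and $\zeta:=Z^v(x,u)$, we have
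\begin{equation}\label{eq:bracket}
[V_\lambda,Z](x,u)\cdot N=\dv(b\zeta)-\bigl((b\cdot\nabla)\xi\bigr)\cdot\nabla u+(r-\lambda)\dv\xi .
\end{equation}
To check this, regard $V_\lambda$ as the operator $a\cdot\nabla_x+\lambda\partial_v$. The chain rule gives
\[
(b\cdot\nabla)[Z(x,u)]=V_\lambda Z+(r-\lambda)\partial_vZ,\qquad \dv\xi=\dv_xZ^x+\partial_vZ^x\cdot\nabla u .
\]
The right side of \eqref{eq:bracket} therefore equals
\[
V_\lambda Z^v-(V_\lambda Z^x-Z^va')\cdot\nabla u+(r-\lambda)(\dv_xZ^x+\partial_vZ^v).
\]
The last term is zero, and the other terms form the left side.

For $Q\in C^2(\M\times\R;\R^d)$, the field $W_Q:=(-\partial_vQ,\dv_xQ)$ is divergence free, and
\begin{equation}\label{eq:WQ}
W_Q(x,u)\cdot N=\dv[Q(x,u)].
\end{equation}

\begin{proposition}[Solvability away from chords]\label{prop:solve}
Let $\lambda_*\neq0$, $m>0$ and $\mathcal B:=\overline\Omega\times[-m,m]$. Suppose that $\supp Q\cap\mathcal C_{\lambda_*}=\emptyset$. Then there are a compact interval $\Lambda\not\ni0$ with $\lambda_*$ in its interior, a neighborhood $O$ of $K$, and divergence-free fields $Z_\lambda$, of class $C^1$ in $(\lambda,x,v)$, such that
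\[
Z_\lambda=0\ \text{ on }O,\qquad [V_\lambda,Z_\lambda]=W_Q\ \text{ on }\mathcal B,\qquad\lambda\in\Lambda .
\]
\end{proposition}

\begin{proof}
Let $p\in\mathcal B\cap\supp Q$, and let $[t_-,t_+]\ni0$ be the maximal time interval on which $\Phi_t^{\lambda_*}(p)\in\mathcal B$. It is compact because $\lambda_*\neq0$. Since $p\notin\mathcal C_{\lambda_*}$, the orbit avoids $K$ on at least one of $[t_-,0]$ and $[0,t_+]$. Continuing slightly beyond that end, we find $\tau\in\R$ such that $\Phi^{\lambda_*}_\tau(p)\notin\mathcal B$ and the orbit avoids $K$ between times $0$ and $\tau$.

By continuity and compactness, we can cover $\mathcal B\cap\supp Q$ by finitely many balls $U_i$ and choose $\tau_i$, $\Lambda$ and $O$ with the following properties. For $\lambda\in\Lambda$, the set $\Phi^\lambda_{\tau_i}(U_i)$ misses $\mathcal B$, and $\Phi^\lambda_t(U_i)$ misses $O$ for all $t$ between $0$ and $\tau_i$. Take $\vartheta_i\in C_c^\infty(U_i)$ with $\sum\vartheta_i=1$ near $\mathcal B\cap\supp Q$, and define
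\[
W_{i,t}:=(\Phi_t^\lambda)_*W_{\vartheta_iQ},\qquad Z_\lambda:=\sum_i\int_0^{\tau_i}W_{i,t}\,dt .
\]
The push-forwards $W_{i,t}$ are $C^1$ and divergence free, because the flow is $C^2$ and preserves volume. They vanish on $O$ and satisfy $\partial_tW_{i,t}=-[V_\lambda,W_{i,t}]$. Hence $[V_\lambda,Z_\lambda]=\sum_i(W_{i,0}-W_{i,\tau_i})$, which equals $W_Q$ on $\mathcal B$.
\end{proof}

We can now answer Q1. Let $\pi(x,v):=x$.

\begin{theorem}[Level sets of a critical residual]\label{thm:chords}
In case \textup{(D)} or \textup{(E)}, let $u\in\A$ be a critical point and $\lambda\neq0$. Then $\mathbf 1_{E_\lambda}$ is almost everywhere constant on each connected component of $\Omega\setminus\pi(\mathcal C_\lambda)$. In particular, if there is no $\lambda$-chord, then $E_\lambda$ has zero or full measure.
\end{theorem}

\begin{proof}
Take $Q=Q(x)\in C_c^\infty(\Omega\setminus\pi(\mathcal C_\lambda);\R^d)$ and apply Proposition~\ref{prop:solve} with $\lambda_*=\lambda$ and $m>\|u\|_{L^\infty}$. The components of $Z_\lambda(x,u)$ belong to $X$, since $Z_\lambda$ vanishes on $K$. By \eqref{eq:WQ}, \eqref{eq:bracket} and Proposition~\ref{prop:local},
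\[
\int_{E_\lambda}\dv Q\,dx=\int_{E_\lambda}[V_\lambda,Z_\lambda](x,u)\cdot N\,dx=0 .
\]
Thus $\nabla\mathbf 1_{E_\lambda}=0$ in $\Omega\setminus\pi(\mathcal C_\lambda)$.
\end{proof}

\begin{corollary}[No spurious critical points for evolution problems]\label{cor:evolution}
In case \textup{(E)}, suppose that $D=\T^{d-1}$, or that $\partial D$ is $C^1$ and $a(g)\cdot\nu<0$ on $[0,T]\times\partial D$, where $\nu$ is the outer normal to this lateral boundary. Then every critical point satisfies $\dv f(u)=0$. If the equation has no solution in $\A$, then $\|\nabla u_n\|_{L^2}\to\infty$ for every minimizing sequence.
\end{corollary}

\begin{proof}
The coordinate $x_1$ increases along orbits. A chord would therefore end on the lateral boundary. It would arrive there from within $\overline\Omega$, which requires $a(g)\cdot\nu\ge0$. So there are no chords. By Theorem~\ref{thm:chords}, each $E_\lambda$ has zero or full measure, and $r$ is constant. Criticality now reads $r\int_Dw(T,\cdot)=0$ for all $w\in X$, whence $r=0$. The last assertion follows from Proposition~\ref{prop:direct}.
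\end{proof}

On the torus, a solution in $\A$ satisfies all entropy conditions by the chain rule. Once the entropy solution has left $H^1(\Omega)$, the functional therefore has no critical point.

\section{Transonic data in a channel}\label{sec:channel}

From now on $\Omega=(0,1)\times\T^{d-1}$ with $d\ge1$, and we are in case (D). The data are Lipschitz functions $u_\ell$ on $\{x_1=0\}$ and $u_r$ on $\{x_1=1\}$. Their ranges are compact intervals $I_\ell$ and $I_r$. A \emph{sonic value} is a zero of $a_1=f_1'$. We call the data \emph{transonic} if
\begin{equation}\label{eq:T}
\begin{gathered}
\max I_r<\min I_\ell,\qquad a_1\neq0\ \text{ on }I_\ell\cup I_r,\\
a_1\ \text{ has a zero in }G:=(\max I_r,\min I_\ell).
\end{gathered}
\end{equation}
The opposite ordering of the ranges reduces to this one on replacing $u$ by $-u$ and $f(v)$ by $f(-v)$. The signs of $a_1$ on $I_\ell$ and $I_r$ are arbitrary. Set
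\[
s:=\int_G|a_1(v)|\,dv>0 .
\]

Let $P:\R\to\R^d$ be a locally bounded Borel function with primitive $p$. The Sobolev chain rule gives $P(u)\cdot\nabla u=\dv p(u)$. If $P$ vanishes outside $G$, or if the data are constant, it follows that
\begin{equation}\label{eq:flux}
\int_\Omega P(u)\cdot\nabla u\,dx=-\int_GP_1(v)\,dv\qquad\text{for every }u\in\A .
\end{equation}

We also note that there is $\lambda_0>0$ such that
\begin{equation}\label{eq:nochord}
\text{there is no $\lambda$-chord when }0<|\lambda|<\lambda_0 .
\end{equation}
Indeed, choose $c,\delta>0$ so that $|a_1|\ge c$ on the closed $\delta$-neighborhoods of $I_\ell$ and $I_r$. These neighborhoods are disjoint, because a sonic value lies between them. Let $0<|\lambda|<\lambda_0:=c\delta$. On an orbit starting from $K$, the value $v$ stays in its initial neighborhood for a time $\delta/|\lambda|>1/c$. During this time $x_1$ is strictly monotone, with speed at least $c$. The orbit thus leaves $\overline\Omega\times\R$ without returning to its initial face and without reaching the range of the other datum.

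\subsection{Loss of regularity}

\begin{theorem}[Loss of regularity in any dimension]\label{thm:main}
Let $f\in C^2(\R;\R^d)$, and let the Lipschitz data satisfy \eqref{eq:T}. Then:
\begin{enumerate}
\item[(i)] \textup{(Absence of critical points)} We have $J_*\ge s^2/2>0$, and $J$ has no critical point in $\A$. In particular, the infimum is not attained, and $\|\nabla u_n\|_{L^2}\to\infty$ for every minimizing sequence.

\item[(ii)] \textup{(Limits)} If a uniformly bounded minimizing sequence converges to $u^\dagger$ in $L^1(\Omega)$, then $u^\dagger\notin H^1(\Omega)$, and $\dv f(u^\dagger)$ is a nonzero element of $L^2(\Omega)$. If, for each $\omega\in\R^d\setminus\{0\}$, the function $\omega\cdot f$ is constant on no interval, then every uniformly bounded minimizing sequence has a subsequence converging in $L^1(\Omega)$.

\item[(iii)] \textup{(Parameter escape)} Let $\{u_\theta\}\subset\A$ be a parameterized family in which $\|\nabla u_\theta\|_{L^2}$ is bounded on bounded sets of parameters. If $J(u_{\theta_n})\to J_*$, then $|\theta_n|\to\infty$.
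\end{enumerate}
\end{theorem}

\begin{proof}
(i) Taking $P=\mathbf 1_G\sgn(a_1)\,a$ in \eqref{eq:flux} gives $\int_\Omega|r|\ge s$. Since $|\Omega|=1$, we obtain $J\ge s^2/2$.

Suppose that $u$ is a critical point. Its residual is not zero, so $E_\lambda$ has positive measure for some $\lambda$ with $0<|\lambda|<\lambda_0$. By \eqref{eq:nochord} and Theorem~\ref{thm:chords}, $E_\lambda$ has full measure. Thus $r$ has a fixed sign and $|r|>|\lambda|$ almost everywhere.

Let $v_0\in G$ be a sonic value, and let $\eta(v):=(1-|v-v_0|/\delta)_+$ with $\delta$ small. Use \eqref{eq:flux} with $P=\eta a$. Since $a_1$ is locally Lipschitz,
\[
|\lambda|\int_\Omega\eta(u)\,dx\le\Bigl|\int_\Omega\eta(u)r\,dx\Bigr|=\Bigl|\int_G\eta a_1\,dv\Bigr|\le C\delta^2 .
\]
With $P=\eta e_1$ instead, the Cauchy--Schwarz inequality gives
\[
\delta^2=\Bigl(\int_\Omega\eta(u)\,\partial_1u\,dx\Bigr)^2\le\frac{C\delta^2}{|\lambda|}\int_{\{|u-v_0|<\delta\}}|\nabla u|^2\,dx .
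\]
As $\delta\to0$, the last integral tends to $\int_{\{u=v_0\}}|\nabla u|^2=0$. This is a contradiction. The remaining assertions follow from Proposition~\ref{prop:direct}.

(ii) The residuals $r_n$ are bounded in $L^2$, so they converge weakly to $r^\dagger:=\dv f(u^\dagger)$, and $\|r^\dagger\|_{L^2}^2\le2J_*$. Choose $\eta\in C_c(G)$ with $\int\eta a_1\neq0$. Since $\eta(u_n)\to\eta(u^\dagger)$ in $L^2$, identity \eqref{eq:flux} yields $\int\eta(u^\dagger)r^\dagger=-\int\eta a_1$. Hence $r^\dagger\ne0$.

Suppose that $u^\dagger\in H^1$. Let $q$ be a primitive of $a_1a$. For $\phi\in C^\infty(\overline\Omega)$,
\[
\int_{\partial\Omega}\phi\,q_1(g)\,\nu_1=\int_\Omega\bigl(\phi\,a_1(u_n)r_n+q(u_n)\cdot\nabla\phi\bigr)dx\longrightarrow\int_\Omega\dv\bigl(\phi\,q(u^\dagger)\bigr)dx .
\]
So the trace of $u^\dagger$ satisfies $q_1(u^\dagger)=q_1(g)$. The function $q_1$ is nondecreasing, and $q_1'=a_1^2>0$ at the values of the data. Therefore $u^\dagger=g$ on $\partial\Omega$. Then $u^\dagger\in\A$ is a minimizer, contrary to (i).

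For compactness we use Panov's theorem~\cite[Theorem~6]{P}. Under the stated condition on $f$, a uniformly bounded sequence is precompact in $L^1_{\rm loc}$ if, for all $\alpha<\beta$, the distributions $\dv f(\max(\alpha,\min(u_n,\beta)))$ are precompact in $H^{-1}_{\rm loc}$. Here they equal $\mathbf 1_{\{\alpha<u_n<\beta\}}r_n$ and are bounded in $L^2$, so the theorem applies.

(iii) This is immediate from (i).
\end{proof}

\subsection{A polynomial rate}
The proof of Theorem~\ref{thm:main} passes to a weak limit and so gives no rate. To address Q3, we use the fields $Z_\lambda$ directly on a near-minimizer.

\begin{theorem}[Polynomial growth of the gradient]\label{thm:rate}
Assume \eqref{eq:T}. Suppose also that $f\in C^3$ and that $a_1$ takes both signs in $G$. There is $c>0$, depending only on $f$ and the data, such that every Lipschitz $u\in\A$ satisfies
\[
J(u)-J_*\ge c\,\|\nabla u\|_{L^\infty}^{-10}.
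\]
\end{theorem}

\begin{proof}
By truncation we may assume that $u$ takes values in $[\min I_r,\max I_\ell]$. Put $L:=\max(1,\|\nabla u\|_{L^\infty})$ and $\varepsilon:=J(u)-J_*>0$. Suppose that
\[
\sqrt\varepsilon\le\alpha^2L^{-5},\qquad\text{and set}\quad\delta:=\alpha L^{-4}.
\]
We derive a contradiction for a small $\alpha\in(0,1)$ depending only on $f$ and the data. This suffices, since $\|\nabla u\|_{L^\infty}\ge|G|$. All constants below are independent of $u$ and $\alpha$. Note that $\|r\|_{L^2}\le C$.

\smallskip\noindent\emph{Step 1: a quantity bounded below.}
Choose $0\le\eta_\pm\in C_c^\infty(G)$ with $\int\eta_\pm a_1=\mp1$. Fix $\lambda_*\in(0,\lambda_0)$ with $4\lambda_*\|\eta_+\|_{L^\infty}\le1$. By \eqref{eq:flux},
\[
1=\int_\Omega\eta_+(u)r\,dx\le\tfrac12+C\,|\{r>2\lambda_*\}|^{1/2}.
\]
Thus $|\{r>2\lambda_*\}|\ge2c_0$ for a constant $c_0\in(0,\frac12]$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$, with $\psi'\ge\frac12$ on $[c_0/2,1-c_0/2]$. The field
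\[
Q(x,v):=\psi(x_1)\int_\R\eta_-a\,dz-\int_v^\infty\eta_-a\,dz
\]
vanishes near $K$, and
\[
F:=\dv[Q(x,u)]=\psi'(x_1)+\eta_-(u)\,r .
\]
By \eqref{eq:nochord}, Proposition~\ref{prop:solve} applies to $Q$, with $m$ a bound for the data. It supplies $\Lambda$, $O$ and $Z_\lambda$, all independent of $u$. We may assume that $\Lambda\subset(0,2\lambda_*)$ and $Q=0$ on $O$. Let $\gamma$ be a smooth probability density supported in $\Lambda$, and let $H(t):=\int_{-\infty}^t\gamma$. Since $H(r)r\ge0$,
\begin{equation}\label{eq:lower}
\int_\Omega H(r)F\,dx\ge\int_{\{r>2\lambda_*\}}\psi'(x_1)\,dx\ge\frac{c_0}{2}.
\end{equation}

Because $u$ is $L$-Lipschitz, there is a constant $c_1>0$ such that $F$ and all $Z_\lambda(x,u)$ vanish outside
\[
\Omega':=\{x\in\Omega:\dist(x,\partial\Omega)\ge3c_1/L\}.
\]
Let $0\le\chi\le1$ be a smooth cutoff that equals $1$ on $\Omega'$, vanishes within distance $2c_1/L$ of $\partial\Omega$, and satisfies $|\nabla\chi|\le CL$. We take $\alpha<c_1$, so that $\delta<c_1/L$.

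\smallskip\noindent\emph{Step 2: approximate stationarity.}
Every Lipschitz $\phi\in X$ satisfies
\begin{equation}\label{eq:almost}
|DJ(u)[\phi]|\le C\sqrt\varepsilon\,\bigl(L\|\phi\|_{L^\infty}+\|\nabla\phi\|_{L^\infty}\bigr).
\end{equation}
To see this, normalize the last factor to be $1$. Then $|\dv(b\phi)|\le C$. Since $f\in C^3$, the residual of $u+t\phi$ is $r+t\dv(b\phi)+O(t^2)$, uniformly on $\Omega$ for $|t|\le1$. Hence $-\varepsilon\le t\,DJ(u)[\phi]+Ct^2$, and we take $t=\pm\sqrt\varepsilon$.

\smallskip\noindent\emph{Step 3: translates of the residual.}
Set $\varrho:=r*\rho_\delta$ near $\supp\chi$, and $\omega:=\sup_{|h|\le\delta}\|\chi(r^h-r)\|_{L^2}$. By Minkowski's inequality,
\begin{equation}\label{eq:moll}
\|\chi(\varrho-r)\|_{L^2}+\delta\|\chi\nabla\varrho\|_{L^2}\le C\omega .
\end{equation}
For $|h|\le\delta$, let $\phi:=\chi^2(u^h-u)$ and $Y:=(b^h-b)\phi$. Then $|\phi|\le\chi L\delta$ and $|\nabla\phi|\le C\chi L$. Apply \eqref{eq:almost} to $\phi^{-h}$ and to $\phi$, and subtract:
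\[
\int(r^h-r)\dv(b\phi)\,dx=-\int r^h\dv Y\,dx+O(L\sqrt\varepsilon).
\]
By \eqref{eq:translate}, $\dv(b\phi)=\chi^2(r^h-r)+O(\chi L^2\delta)$. Moreover, $|Y|+\delta|\dv Y|\le C\chi L^2\delta^2$, so \eqref{eq:moll} gives
\[
\Bigl|\int r^h\dv Y\,dx\Bigr|=\Bigl|\int(r^h-\varrho)\dv Y\,dx-\int\nabla\varrho\cdot Y\,dx\Bigr|\le CL^2\delta\,\omega .
\]
Taking the supremum over $h$, we find $\omega^2\le CL^2\delta\,\omega+CL\sqrt\varepsilon$. Therefore
\begin{equation}\label{eq:omega}
\omega\le C\alpha L^{-2}.
\end{equation}

\smallskip\noindent\emph{Step 4: the derivative along $b$.}
For almost every $x\in\Omega'$,
\begin{align*}
b(x)\cdot\nabla\varrho(x)={}&\int\bigl(r(y)-r(x)\bigr)\dv_y\bigl[(b(y)-b(x))\rho_\delta(x-y)\bigr]dy\\
&-DJ(u)[\rho_\delta(x-\cdot)].
\end{align*}
The kernel in the first term is bounded by $CL\delta^{-d}$ and supported in $|x-y|\le\delta$. That term therefore has $L^1(\Omega')$ norm at most $CL\omega$. Integrating the second term against a function $\varphi$ with $|\varphi|\le\mathbf 1_{\Omega'}$ gives $-DJ(u)[\varphi*\rho_\delta]$, which is $O(\sqrt\varepsilon/\delta)$ by \eqref{eq:almost}. Hence
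\begin{equation}\label{eq:along}
\|b\cdot\nabla\varrho\|_{L^1(\Omega')}\le C\bigl(L\omega+\sqrt\varepsilon/\delta\bigr)\le C\alpha/L .
\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.}
For a compactly supported Lipschitz field $\xi$, integration by parts gives
\[
\int\bigl((b\cdot\nabla)\xi\bigr)\cdot\nabla u\,dx=\sum_{i,j}\int\partial_i\xi_j\,\partial_j[f_i(u)]\,dx=\int(r-\lambda)\dv\xi\,dx .
\]
Let $\sigma$ be smooth near $\Omega'$ and let $\lambda\in\Lambda$. For $Z=Z_\lambda$, the left side of \eqref{eq:bracket} is $F$. Multiply \eqref{eq:bracket} by $\sigma$, integrate, and use the last identity with $\xi=\sigma Z_\lambda^x(x,u)$. With $Z_\lambda$ evaluated at $(x,u)$, the result is
\[
\int\sigma F\,dx=-\int\bigl[(b\cdot\nabla\sigma)\,Z_\lambda\cdot N+(r-\lambda)\,Z^x_\lambda\cdot\nabla\sigma\bigr]dx .
\]
Choose $\sigma=\psi((\varrho-\lambda)/t)$, integrate against $\gamma(\lambda)\,d\lambda$, and let $t\downarrow0$. The functions $t^{-1}\psi'(\cdot/t)$ form an approximate identity, so dominated convergence gives
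\[
\int H(\varrho)F\,dx=-\int\gamma(\varrho)\bigl[(b\cdot\nabla\varrho)\,Z_\varrho\cdot N+(r-\varrho)\,Z^x_\varrho\cdot\nabla\varrho\bigr]dx .
\]
Here $Z_\varrho$ means $Z_\lambda$ at $\lambda=\varrho(x)$, and the integrand is zero where $\varrho\notin\Lambda$. We have $|N|\le2L$ and $\|F\|_{L^2}\le C$, and $H$ is Lipschitz. By \eqref{eq:moll}--\eqref{eq:along},
\[
\int H(r)F\,dx\le C\bigl(\omega+L\|b\cdot\nabla\varrho\|_{L^1(\Omega')}+\omega^2/\delta\bigr)\le C\alpha .
\]
For small $\alpha$ this contradicts \eqref{eq:lower}.
\end{proof}

\section{Constant data: the limit and sharp rates}\label{sec:constant}

For constant data, \eqref{eq:flux} provides exact calibrations. The trial functions may still depend on all $d$ variables. For $p\in\{2,\infty\}$, define the least gradient norm compatible with excess loss $\varepsilon$:
\[
M_p(\varepsilon):=\inf\{\|\nabla u\|_{L^p}:u\in\A,\ J(u)\le J_*+\varepsilon\}.
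\]

\begin{theorem}[Limit profile and sharp blow-up rates]\label{thm:constant}
Let $f\in C^2(\R;\R^d)$, and let $u_\ell,u_r$ be constants satisfying \eqref{eq:T}. Then:
\begin{enumerate}
\item[(i)] \textup{(Infimum and limit)} We have $J_*=s^2/2$. Suppose that $f_1$ is constant on no subinterval of $G$, and define the continuous profile $u^\dagger$ by
\[
\int_{u_r}^{u^\dagger(x)}|f_1'(v)|\,dv=s\,(1-x_1).
\]
Every minimizing sequence converges to $u^\dagger$ in measure, and uniformly if $d=1$. Its residuals converge to $-s\sgn f_1'(u^\dagger)$ strongly in $L^2(\Omega)$.

\item[(ii)] \textup{(Sharp rates)} Suppose that $f_1''\neq0$ at each sonic value in $G$. Denote these values by $v_1,\dots,v_k$, and set $\kappa:=s\sum_i|f_1''(v_i)|^{-1}$. As $\varepsilon\to0$,
\[
M_2(\varepsilon)^2\sim\kappa\log\frac1\varepsilon,\qquad M_\infty(\varepsilon)\sim s\sqrt{\frac{\kappa}{3\varepsilon}} .
\]
\end{enumerate}
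\end{theorem}

\begin{proof}
(i) For $\mu>0$, put $S(\mu):=\int_G(a_1^2+\mu)^{1/2}\,dv$ and $P:=(a_1^2+\mu)^{-1/2}(a_1a+\mu e_1)$. Then $|P(u)\cdot\nabla u|^2\le r^2+\mu|\partial_1u|^2$ and $\int_GP_1=S(\mu)$. By \eqref{eq:flux},
\begin{equation}\label{eq:pareto}
2J(u)+\mu\|\nabla u\|_{L^2}^2\ge S(\mu)^2\qquad\text{for all }u\in\A .
\end{equation}
Equality holds for the $C^1$ function $u_\mu(x_1)\in\A$ defined by
\[
(a_1(u_\mu)^2+\mu)^{1/2}u_\mu'=-S(\mu),\qquad u_\mu(0)=u_\ell.
\]
Letting $\mu\to0$ gives $J_*\le s^2/2$. The reverse inequality is in Theorem~\ref{thm:main}.

Let $\varsigma(v):=1$ if $a_1(v)\ge0$, and $\varsigma(v):=-1$ otherwise. Let $\Theta(v):=\int_{u_r}^v|a_1|$. For $u\in\A$, put
\[
z:=\varsigma(u)r+s,\qquad w:=\Theta(u)-s(1-x_1)\in H^1_0(\Omega).
\]
By \eqref{eq:flux}, $\int\varsigma(u)r=-s$, so $\|z\|_{L^2}^2=2(J(u)-J_*)$. Also
\[
z=\partial_1w+\sum_{j\ge2}\varsigma(u)a_j(u)\,\partial_ju .
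\]
For fixed $x_1$, $w$ is a function of $u$. Its product with the $j$th term of the sum is therefore an $x_j$-derivative and has zero mean over $\T^{d-1}$. Hence
\[
\|w(x_1,\cdot)\|_{L^2(\T^{d-1})}^2=2\int_0^{x_1}\!\!\int_{\T^{d-1}}wz,\qquad\text{so}\quad\sup_{x_1}\|w(x_1,\cdot)\|_{L^2(\T^{d-1})}\le2\|z\|_{L^2}.
\]
Along a minimizing sequence, $\Theta(u_n)\to\Theta(u^\dagger)$ in $L^2$, and uniformly if $d=1$. The function $\Theta$ is nondecreasing on $\R$ and strictly increasing on a neighborhood of $\overline G$. This gives the convergence of $u_n$.

By Sard's lemma, $\Theta(\{a_1=0\})$ is a null set, so $a_1(u^\dagger)\ne0$ almost everywhere. Thus $\varsigma(u_n)\to\varsigma(u^\dagger)$ in measure, and $r_n=\varsigma(u_n)(z_n-s)\to-s\,\varsigma(u^\dagger)$ in $L^2$.

(ii) Since the zeros of $a_1$ are simple,
\[
S'(\mu)=\frac12\int_G(a_1^2+\mu)^{-1/2}dv\sim\frac{\kappa}{2s}\log\frac1\mu,\qquad S(\mu)^2-s^2\sim\kappa\mu\log\frac1\mu
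\]
as $\mu\to0$. Taking $\mu=\varepsilon$ in \eqref{eq:pareto} gives $M_2(\varepsilon)^2\ge(\kappa+o(1))\log(1/\varepsilon)$. Conversely, choose $\mu$ with $S(\mu)^2-s^2=2\varepsilon$, so that $\log\mu\sim\log\varepsilon$. Equality in \eqref{eq:pareto} shows that $J(u_\mu)\le J_*+\varepsilon$ and that $\|\nabla u_\mu\|_{L^2}^2\le(S(\mu)^2-s^2)/\mu$. This is the matching upper bound.

Now let $|\nabla u|\le L$ and $\tau>0$. Set $\beta(v):=\min(\tau,L|a_1(v)|)$ and $P:=2\beta\varsigma a+L^{-1}(\tau^2-\beta^2)e_1$. With $\beta$ and $\varsigma$ evaluated at $u$,
\[
r^2+\tau^2+P(u)\cdot\nabla u=(r+\beta\varsigma)^2+(\tau^2-\beta^2)\Bigl(1+\frac{\partial_1u}{L}\Bigr)\ge0 .
\]
Since $P_1=2\tau|a_1|+L^{-1}(\tau-L|a_1|)_+^2$, identity \eqref{eq:flux} gives
\begin{equation}\label{eq:lip}
2\bigl(J(u)-J_*\bigr)\ge-(\tau-s)^2+\frac1L\int_G\bigl(\tau-L|a_1|\bigr)_+^2\,dv .
\end{equation}
For $L>|G|$, choose $\tau_L$ with $\int_G\max(1/L,|a_1|/\tau_L)\,dv=1$. Then $s/\tau_L\le1\le s/\tau_L+|G|/L$, so $\tau_L\to s$ as $L\to\infty$. The function of $x_1$ defined by $u'=-\min(L,\tau_L/|a_1(u)|)$ and $u(0)=u_\ell$ belongs to $\A$. It gives equality in \eqref{eq:lip} for $\tau=\tau_L$.

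As $L\to\infty$ and $\tau\to s$, the last term of \eqref{eq:lip} is asymptotic to $2s^2\kappa/(3L^2)$. Use $\tau=s$ for the lower bound and $\tau=\tau_L$ for the upper bound. The least excess loss subject to $|\nabla u|\le L$ is then asymptotic to $s^2\kappa/(3L^2)$. Inverting this relation gives the formula for $M_\infty$.
\end{proof}

\begin{example}[Growth of network parameters]
For $d=1$, $f(v)=v^2/2$ and data $\pm1$, we have $s=\kappa=1$. Inequality \eqref{eq:lip} with $\tau=1$ becomes
\[
J(u)-\frac12\ge\frac{1}{3\|u'\|_{L^\infty}^2}\qquad\text{for every Lipschitz }u\in\A,
\]
and the constant $\frac13$ is optimal. Consider the networks of~\cite[Example~1]{ETO},
\[
u_\theta(x)=1-2x+x(1-x)\sum_jc_j\tanh(w_jx+y_j).
\]
They satisfy $\|u_\theta'\|_{L^\infty}\le2+\sum_j|c_j|(1+|w_j|)$. At any width, an excess loss $\varepsilon$ therefore requires
\[
\sum_j|c_j|(1+|w_j|)\ge(3\varepsilon)^{-1/2}-2 .
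\]
The time-periodic problem of Section~\ref{sec:intro}, with Lipschitz data, falls under Theorem~\ref{thm:rate} with $f(v)=(v^2/2,v)$. For any family in $\A$ with $\|\nabla u_\theta\|_{L^\infty}\le C(1+|\theta|)^q$, an excess loss $\varepsilon$ then requires $1+|\theta|\ge c\,\varepsilon^{-1/(10q)}$.
\end{example}

\section{Conclusion}

The loss of regularity found in~\cite{ETO} does not depend on one space dimension, on convexity, or on constant data. In a transonic channel, the absence of chords at small levels would force a critical residual to keep one sign and stay away from zero. An $H^1$ function with such a residual cannot cross a sonic value. For evolution problems with periodic or strict inflow conditions there are no chords at any level, and stationarity implies the equation. These statements concern all variations in $X$. A finite parameterization may have critical parameters of its own.

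For nonconstant data our description is less complete than for constant data. We do not compute the infimum, prove that the limit is unique, or show that the residuals converge strongly. We also do not claim that the exponent $10$ in Theorem~\ref{thm:rate} is optimal. Theorem~\ref{thm:constant} shows that it cannot be lowered below $2$.

\begin{thebibliography}{99}

\bibitem{ABD} G.~Alberti, G.~Bouchitt\'e, and G.~Dal Maso. The calibration method for the Mumford--Shah functional and free-discontinuity problems. \emph{Calc. Var. Partial Differential Equations}, 16:299--333, 2003.

\bibitem{BSV} V.~Barone Adesi, F.~Serra Cassano, and D.~Vittone. The Bernstein problem for intrinsic graphs in Heisenberg groups and calibrations. arXiv:math/0608092.

\bibitem{CG} A.~Chaumet and J.~Giesselmann. Improving weak PINNs for hyperbolic conservation laws: dual norm computation, boundary conditions and systems. arXiv:2211.12393.

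\bibitem{DMM} T.~De Ryck, S.~Mishra, and R.~Molinaro. wPINNs: weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws. \emph{SIAM J. Numer. Anal.}, 62:811--841, 2024.

\bibitem{DL} R.~J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98:511--547, 1989.

\bibitem{ETO} C.~Esteve-Yag\"ue, R.~Tsai, and S.~Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716.

\bibitem{Gu} J.-L. Guermond. A finite element technique for solving first-order PDEs in $L^p$. \emph{SIAM J. Numer. Anal.}, 42:714--737, 2004.

\bibitem{NS} S.~Nicolussi and F.~Serra Cassano. The Bernstein problem for Lipschitz intrinsic graphs in the Heisenberg group. arXiv:1809.04586.

\bibitem{NSV} S.~Nicolussi Golo, F.~Serra Cassano, and M.~Vedovato. The Bernstein problem for Sobolev intrinsic graphs in the Heisenberg group. arXiv:2508.13717.

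\bibitem{OAGF} K.~Otmani, A.~Azzouz, N.~Groun, and E.~Ferrer. Why physics-informed neural networks smear shocks: an analysis of the $L^2$ residual loss. arXiv:2612.29023.

\bibitem{P} E.~Yu. Panov. Existence and strong pre-compactness properties for entropy solutions of a first-order quasilinear equation with discontinuous flux. \emph{Arch. Ration. Mech. Anal.}, 195:643--673, 2010.

\bibitem{RPK} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem{Y} R.~Young. Harmonic intrinsic graphs in the Heisenberg group. arXiv:2012.09754.

\end{thebibliography}

\end{document}
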